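\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\fm}{\mathfrak m}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\re}{Re}

\title{Equivalence and non-equivalence of minimal time and minimal norm boundary controls for Schr\"{o}dinger equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimal time and the minimal norm null control problems for Schr\"odinger equations with Dirichlet boundary controls that are bounded in time. We assume exact controllability in $H^{-1}$, in any time, by $L^2$ controls; the geometric control condition suffices. For every nonzero initial state in the space $\cH^{-1/2}$ of the Dirichlet Sobolev scale, the two problems are shown to be equivalent, with unique and bang-bang optimal controls. For rougher states all of this can fail. In a Euclidean ball of dimension at least two, controlled on its whole boundary, every non-increasing right-continuous function that is infinite near zero and has a positive infimum is the minimal norm function of some state. This state lies in $\cH^s$ for all $s<-5/6$, and whenever it has optimal controls, one of them vanishes outside a set of times of small measure. On a surface of revolution satisfying the geometric control condition, the same holds for all $s<-1/2$. Hence the exponent $-1/2$ is sharp among compact Riemannian manifolds. The construction combines an inflection point in the spectrum with Besicovitch sets.\\

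\noindent\textbf{Key words.} minimal time, minimal norm, bang-bang property, boundary controls, Schr\"odinger equations, Besicovitch sets\\

\noindent\textbf{AMS Subject Classifications.} 35Q93, 49J30, 93B05, 93C20
\end{abstract}

\section{Introduction}

We first describe the controlled system and the two problems. Let $\overline\Omega$ be a compact connected $C^\infty$ Riemannian manifold with nonempty boundary, for instance the closure of a bounded smooth domain in $\R^n$. Let $\Gamma$ be a nonempty open subset of $\partial\Omega$. Put $U=L^2(\Gamma;\mathbb C)$ and $\R^+=(0,\infty)$. The system is
\begin{equation}\label{eq}
 \left\{
  \begin{array}{lll}
   \partial_t y+i\Delta y=0  &\mbox{in}&\Omega\times\R^+,\\
   y=\chi_\Gamma u  &\mbox{on} &\partial \Omega\times \R^+,\\
   y(0)=y_0  &\mbox{in} &\Omega.
  \end{array}
 \right.
\end{equation}
Let $A=-\Delta$ with the Dirichlet condition. It has an orthonormal basis of eigenfunctions $\{e_j\}$, with eigenvalues $\lambda_j>0$. For $s\in\R$, let $\cH^s$ be the space with the norm
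$$\|y\|_s^2\triangleq\sum_j\lambda_j^s|\langle y,e_j\rangle|^2 .$$
Thus $\cH^1=H^1_0(\Omega)$, $\cH^0=L^2(\Omega)$ and $\cH^{-1}=H^{-1}(\Omega)$. For $y_0\in\cH^{-1}$ and $u\in L^2_{loc}([0,\infty);U)$, Equation (\ref{eq}) has a unique solution $y(\cdot;u)\in C([0,\infty);\cH^{-1})$, defined by transposition. Our standing assumption is
\begin{description}
\item[(O)] For each $T>0$ there is $C_T>0$ such that
$$\|\varphi\|_1^2\le C_T\int_0^T\|\partial_\nu e^{itA}\varphi\|_U^2\,dt\quad\mbox{for all }\varphi\in\cH^1.$$
\end{description}
It says that (\ref{eq}) is exactly controllable in $\cH^{-1}$, in any time $T$, by controls in $L^2((0,T);U)$. It holds when $\Gamma$ satisfies the geometric control condition of \cite{BLR}; see \cite{Le}, or \cite{Mi,TW} for the passage from the wave equation to the Schr\"odinger equation. For a Euclidean domain with $\Gamma=\partial\Omega$, see also \cite{Ma}.

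Write $\|\cdot\|_\infty$ for the norm of $L^\infty(\R^+;U)$, and extend by zero the controls given on $(0,T)$. For $y_0\neq0$, $M>0$ and $T>0$, we consider
\begin{description}
 \item ~~~$(TOCP)_M$: $T_M\triangleq\inf\{t>0;~ y(t;u)=0\mbox{ for some $u$ with }\|u\|_\infty\le M\}$;
 \item ~~~$(NOCP)_T$: $M_T\triangleq\inf\{\|u\|_\infty;~ u\in L^\infty((0,T);U),~y(T;u)=0\}$,
\end{description}
where $\inf\emptyset=\infty$. When $T_M<\infty$, an optimal control to $(TOCP)_M$ is a control with $\|u\|_\infty\le M$ and $y(T_M;u)=0$; two such controls are identified if they agree on $(0,T_M)$. When $M_T<\infty$, an optimal control to $(NOCP)_T$ is one attaining the infimum. An optimal control is called bang-bang if $\|u(t)\|_U=M$ a.e.\ in $(0,T_M)$ in the first case, and if $\|u(t)\|_U=M_T$ a.e.\ in $(0,T)$ in the second.

For \emph{internal} controls under the geometric control condition, Y.~Zhang \cite{Z} proved that these two problems are equivalent, following the work \cite{WZ} on heat equations. His proof uses two facts from Loh\'eac and Tucsnak \cite{LT}: every state can be steered to zero in any time by a control that is bounded in time, and time optimal controls are bang-bang. Both are obtained for a bounded control operator, for which $L^2$-controllability implies $L^\infty$-controllability. The control operator of (\ref{eq}) is unbounded. We show that the equivalence survives down to the regularity $\cH^{-1/2}$ and, in general, no further.

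Our first main result is the following equivalence theorem.

\begin{Theorem}\label{T1}
Assume (O) and let $y_0\in\cH^{-1/2}\setminus\{0\}$. Then
\begin{description}
\item $(i)$ $M_T\le C_T\|y_0\|_{-1/2}$ for each $T>0$, with $C_T$ independent of $y_0$. The map $T\mapsto M_T$ is a strictly decreasing homeomorphism of $\R^+$, and its inverse is $M\mapsto T_M$;
\item $(ii)$ for all $T,M>0$, each of $(NOCP)_T$ and $(TOCP)_M$ has exactly one optimal control, and it is bang-bang;
\item $(iii)$ $(TOCP)_M$ and $(NOCP)_{T_M}$ have the same optimal control, and so do $(NOCP)_T$ and $(TOCP)_{M_T}$.
\end{description}
\end{Theorem}

In particular, Theorem \ref{T1} covers all nonzero states in $L^2(\Omega)$. Its proof also gives a maximum principle, see (\ref{PMP}). The main ingredient is an observability inequality in $L^1((0,T);U)$ with the loss of half a derivative (Proposition \ref{L1obs}). For comparison, the regular controls of \cite{EZ}, combined with the Sobolev embedding in time, give bounded controls for $y_0\in\cH^s$ with $s>0$.

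For an arbitrary $y_0\in\cH^{-1}\setminus\{0\}$, the map $T\mapsto M_T$ is non-increasing and right-continuous (Lemma \ref{basic}). Our second main result shows that, away from $T=0$ and $T=\infty$, nothing else can be said about it. Let $\mathcal F$ be the set of all non-increasing and right-continuous functions $\fm:\R^+\to(0,\infty]$ such that $\inf\fm>0$ and $\fm=\infty$ on some interval $(0,\tau)$.

\begin{Theorem}\label{T2}
Let $\Omega$ be the unit ball of $\R^n$, $n\ge2$, and let $\Gamma=\partial\Omega$. For each $\fm\in\mathcal F$ and each $\eps_0>0$, there are a state $y_0\in\bigcap_{s<-5/6}\cH^s$ and a set $\mathcal E\subset\R^+$ of measure less than $\eps_0$ such that
\begin{description}
\item $(i)$ $M_T=\fm(T)$ for all $T>0$;
\item $(ii)$ each of the problems $(NOCP)_T$ and $(TOCP)_M$ whose value is finite has infinitely many optimal controls. One of them vanishes outside $\mathcal E$ and is not bang-bang.
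\end{description}
\end{Theorem}

Here are three consequences for the ball.
\begin{description}
\item $(a)$ The choice $\fm\equiv\infty$ gives a state which no bounded control steers to zero, however long the time. So exact controllability by $L^2$ controls does not imply exact controllability by $L^\infty$ controls.
\item $(b)$ The space $\mathcal R_T$ of the states that can be steered to zero at time $T$ by bounded controls is strictly increasing in $T$, although the speed of propagation is infinite.
\item $(c)$ Let $\fm=\infty$ on $(0,\tau)$ and $\fm=1$ on $[\tau,\infty)$. Then $T_M=\infty$ for $M<1$ and $T_M=\tau$ for $M\ge1$. A time optimal control need not be norm optimal, and a norm optimal control need not be time optimal (Remark \ref{last}).
\end{description}

Our third main result shows that the exponent in Theorem \ref{T1} cannot be lowered.

\begin{Theorem}\label{T3}
There are a compact smooth surface of revolution $\overline\Omega$ and a boundary circle $\Gamma$ satisfying the geometric control condition, hence (O), for which the conclusions of Theorem \ref{T2} hold with $y_0\in\bigcap_{s<-1/2}\cH^s$.
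\end{Theorem}

The mechanism behind Theorem \ref{T2} is the following. For a fixed spherical harmonic, the eigenvalues of the ball are the squares $j_{\mu,k}^2$ of the zeros of a Bessel function $J_\mu$. For large $\mu$, they are concave in $k$ below $2\mu^2$ and convex above it, to leading order. Near the inflection point they form a long and slightly bent arithmetic progression. There the boundary trace of a solution reads off, at high speed, a solution of the free Schr\"odinger equation on the line, and the constraint $\|u(t)\|_U\le M$ turns into a constraint which is pointwise in space and time. For such a constraint, wave packets placed along a Besicovitch set make one time interval far more efficient than another.

The families of lines that we use are a variant of those in \cite{Sa,Wo}, and the use of random signs along a Besicovitch set is borrowed from Fefferman \cite{Fe}. In the proof of Theorem \ref{T1}, frequency localization in time and the compactness--uniqueness argument follow \cite{BLR,Le}. The use of Privalov's theorem follows \cite{LT}; see \cite{BZ} for recent results on internal observation from measurable sets of times. Seeking the multiplier in a space defined by the $L^1$ norm of the observation is an idea found in \cite{Fa,WXZ}. For heat equations, further equivalence theorems are in \cite{WX}, and the bang-bang property of boundary controls is studied in \cite{MRT,AEWZ}. The abstract theory of \cite{WZh} allows unbounded control operators, but assumes that the effect of an earlier control can be reproduced by a later bounded one. By $(b)$ and time reversal, this assumption fails for (\ref{eq}) in the ball.

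Two questions are not settled here. For Euclidean domains, we do not know whether Theorem \ref{T1} extends to $\cH^s$ with $-5/6\le s<-1/2$. Also, our counterexamples need dimension at least two. On the interval $(0,\pi)$, controlled at one end, the identity $\mathcal R_{2\pi}=\cH^{-1}$ amounts to the $\Lambda(2)$ property of the set of squares, a question going back to Rudin \cite{Ru}.

Section 2 proves Theorem \ref{T1}. Section 3 contains the construction on the line. Section 4 transfers it to (\ref{eq}) and proves Theorems \ref{T2} and \ref{T3}.

\section{Equivalence of $(TOCP)_M$ and $(NOCP)_T$ in $\cH^{-1/2}$}

Inner products are linear in the first argument, and $\hat\kappa(\lambda)=\int\kappa(t)e^{-it\lambda}dt$. Set
$$B\varphi\triangleq i\,\partial_\nu\varphi|_\Gamma,\qquad f_\varphi(t)\triangleq Be^{itA}\varphi,\qquad [\varphi]_T\triangleq\int_0^T\|f_\varphi(t)\|_U\,dt .$$
We use the trace inequality and the standard hidden regularity estimate (see \cite{Le,Ma}):
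\begin{equation}\label{trace}
\|B\varphi\|_U^2\le C\|\varphi\|_1\|\varphi\|_2,\qquad \|f_\varphi\|_{L^2((0,T);U)}\le C_T\|\varphi\|_1 .
\end{equation}
Since $e^{itA}$ is unitary, both the latter estimate and (O) hold on every bounded time interval. For $u\in L^2(\R^+;U)$ with bounded support, define $Lu\in\cH^{-1}$ by
\begin{equation}\label{defL}
\langle Lu,\varphi\rangle=\int_0^\infty\langle u(t),f_\varphi(t)\rangle_U\,dt,\qquad\varphi\in\cH^1 .
\end{equation}
The solution of (\ref{eq}) is $y(T;u)=e^{iTA}\big(y_0-L(\chi_{(0,T)}u)\big)$. So a control $u$ supported in $[0,T]$ steers $y_0$ to zero at time $T$ if and only if $Lu=y_0$.

\begin{Lemma}\label{basic}
Let $y_0\in\cH^{-1}\setminus\{0\}$. Then
\begin{equation}\label{dual}
M_T=\sup\big\{|\langle y_0,\varphi\rangle|/[\varphi]_T;~\varphi\in\cH^1\setminus\{0\}\big\},
\end{equation}
and $(NOCP)_T$ has an optimal control if $M_T<\infty$. The map $T\mapsto M_T$ is positive, non-increasing and right-continuous, and tends to $\infty$ as $T\to0^+$. If $T_M<\infty$, then $T_M=\min\{T>0;~M_T\le M\}$.
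\end{Lemma}

\begin{proof}
The denominators are positive by (O), and (\ref{defL}) gives ``$\ge$''. Suppose that the supremum $K$ is finite. By the Hahn--Banach theorem, the map $f_\varphi\mapsto\langle y_0,\varphi\rangle$ extends to an antilinear functional of norm $K$ on $L^1((0,T);U)$. It is represented by a control $u$ with $\|u\|_\infty=K$ and $Lu=y_0$. This proves (\ref{dual}) and the existence statement.

Each quotient in (\ref{dual}) is continuous and non-increasing in $T$, and tends to $\infty$ as $T\to0^+$ unless it is zero. So $M_T$ is non-increasing and lower semicontinuous, hence right-continuous. The remaining statements follow.
\end{proof}

\subsection{An observability inequality in $L^1$}

For $\varphi\in\cH^0$, the function $f_{A^{-1}\varphi}$ is continuous and bounded by $C\|\varphi\|_0$. We define the $U$-valued distribution $f_\varphi\triangleq-i\partial_tf_{A^{-1}\varphi}$. It depends continuously on $\varphi\in\cH^0$, and
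$$\kappa*f_\varphi=f_{\hat\kappa(A)\varphi}\quad\mbox{for all }\kappa\in W^{1,1}(\R).$$
We fix $\kappa_0\in C_c^\infty(-1,1)$ with integral one and write $\varphi^\eps\triangleq\hat\kappa_0(\eps A)\varphi\in\cH^2$. Then $f_{\varphi^\eps}$ is the mollification of $f_\varphi$ at scale $\eps$.

\begin{Lemma}\label{cut}
Let $\eta\in C_c^\infty(\R)$ and $\varphi\in\cH^0$.
\begin{description}
\item $(i)$ One has $\eta f_\varphi=g_++g_-$, where $\hat g_+$ is supported in $[0,\infty)$, $\hat g_-$ is supported in $(-\infty,1]$, and $\|g_-\|_{L^1(\R;U)}\le C_\eta\|\varphi\|_0$.
\item $(ii)$ If $\eta=1$ within distance $d$ of an interval $I$, then for all $\kappa\in W^{1,1}(\R)$,
$$\sup_{t\in I}\big\|\kappa*((1-\eta)f_\varphi)(t)\big\|_U\le C_\eta\|\varphi\|_0\int_{|t|\ge d}(|\kappa|+|\kappa'|)\,dt .$$
\end{description}
\end{Lemma}

\begin{proof}
$(i)$ The Fourier transform of $\eta f_\varphi$ at $\sigma$ is $B\hat\eta(\sigma-A)\varphi$. Recall that $A>0$ and that $B$ is bounded on $\cH^2$. Hence, for $\sigma\le1$, this function and its derivative are bounded by $C_\eta(1+|\sigma|)^{-2}\|\varphi\|_0$. Let $\hat g_-$ be its product with a smooth cut-off equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Plancherel's theorem bounds $(1+|t|)g_-$ in $L^2(\R;U)$, which gives the $L^1$ bound.

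$(ii)$ With $F=f_{A^{-1}\varphi}$ we have $(1-\eta)f_\varphi=-i\partial_t((1-\eta)F)-i\eta'F$. Move the derivative onto $\kappa$.
\end{proof}

Choose a real $\psi\in C_c^\infty(1/2,2)$ with $\sum_{j\in\mathbb Z}\psi(2^{-j}\lambda)^2=1$ for $\lambda>0$. For $j\ge1$, define $\kappa_j$ by $\hat\kappa_j(\lambda)=\psi(2^{-j}\lambda)$. If $g\in L^1(\R;U)$ and $\hat g$ is supported in $[0,\infty)$, then
\begin{equation}\label{LP}
\Big(\sum_{j\ge1}\|\kappa_j*g\|_{L^1(\R;U)}^2\Big)^{1/2}\le\int_\R\Big(\sum_{j\ge1}\|\kappa_j*g\|_U^2\Big)^{1/2}dt\le C\|g\|_{L^1(\R;U)} .
\end{equation}
The first inequality is Minkowski's. For scalar $g$, the second is the Littlewood--Paley inequality in the Hardy space $H^1$ (see \cite[Chapter 2]{Gr}). The vector case follows by applying the scalar one to sums of coordinates of $g$ with random signs, and using the Kahane--Khintchine inequality.

\begin{Proposition}\label{L1obs}
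For each $T>0$, there is $C_T>0$ such that $\|\varphi\|_{1/2}\le C_T[\varphi]_T$ for all $\varphi\in\cH^1$.
\end{Proposition}

\begin{proof}
The argument has two steps.

{\it Step 1. We have $\|\varphi\|_{1/2}\le C([\varphi]_T+\|\varphi\|_0)$.}

Let $I=[T/3,2T/3]$ and $\varphi_j=\psi(2^{-j}A)\varphi$ for $j\ge1$. By (\ref{trace}), $\|f_{\varphi_j}(t)\|_U\le C2^{3j/4}\|\varphi_j\|_0$ for all $t$. Hence (O) gives
$$2^j\|\varphi_j\|_0^2\le C\int_I\|f_{\varphi_j}\|_U^2\,dt\le C2^{3j/4}\|\varphi_j\|_0\int_I\|f_{\varphi_j}\|_U\,dt,$$
that is, $2^{j/4}\|\varphi_j\|_0\le C\|\kappa_j*f_\varphi\|_{L^1(I;U)}$. Take $\eta\in C_c^\infty(0,T)$ equal to $1$ near $I$, and apply Lemma \ref{cut}. Since $\kappa_j*g_-=0$, we get
$$2^{j/4}\|\varphi_j\|_0\le C\|\kappa_j*g_+\|_{L^1(\R;U)}+C2^{-j}\|\varphi\|_0 .$$
Moreover $\|g_+\|_{L^1(\R;U)}\le C([\varphi]_T+\|\varphi\|_0)$. Taking the $\ell^2$ norm in $j$ and using (\ref{LP}) proves the claim.

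{\it Step 2. The term $\|\varphi\|_0$ can be removed.}

Otherwise there is a sequence with $\|\phi_k\|_{1/2}=1$ and $[\phi_k]_T\to0$. A subsequence converges in $\cH^0$ to some $\varphi$, and $\varphi\neq0$ by Step 1. The distribution $f_\varphi$ vanishes on $(0,T)$, so $f_{\varphi^\eps}$ vanishes on $(\eps,T-\eps)$. By (O), $\varphi^\eps=0$ for all small $\eps$. Thus $\varphi=0$, a contradiction.
\end{proof}

\subsection{The space of multipliers and the proof of Theorem \ref{T1}}

Let
$$Y_T\triangleq\{\varphi\in\cH^{1/2};~f_\varphi|_{(0,T)}\in L^1((0,T);U)\}.$$
The quantity $[\varphi]_T$ makes sense on this space.

\begin{Lemma}\label{YT}
Let $T>0$.
\begin{description}
\item $(i)$ Let $T_k\to T$, $\phi_k\in Y_{T_k}$ and $[\phi_k]_{T_k}\le1$. If $\phi_k\to\varphi$ weakly in $\cH^{1/2}$, then $\varphi\in Y_T$ and $[\varphi]_T\le1$.
\item $(ii)$ If $\varphi\in Y_T$, then $\|\varphi^\eps-\varphi\|_{1/2}+[\varphi^\eps-\varphi]_T\to0$ as $\eps\to0$.
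\item $(iii)$ If $\varphi\in Y_T\setminus\{0\}$, then $f_\varphi(t)\ne0$ for a.e.\ $t\in(0,T)$.
\end{description}
\end{Lemma}

\begin{proof}
$(i)$ Since $f_{\phi_k}\to f_\varphi$ as distributions, the restriction of $f_\varphi$ to $(0,T)$ is a $U$-valued measure of total variation at most one. Let $\eta\in C_c^\infty(0,T)$. By Lemma \ref{cut}, $g_+=\eta f_\varphi-g_-$ is a finite measure whose Fourier transform vanishes on a half-line. By the theorem of F.~and M.~Riesz (see \cite{Ko}), each scalar component of $g_+$ is absolutely continuous. Hence $f_\varphi$ is absolutely continuous on $(0,T)$. As $U$ is a Hilbert space, it has a density in $L^1((0,T);U)$.

$(ii)$ The convergence in $\cH^{1/2}$ is clear. On $(\eps,T-\eps)$, the function $f_{\varphi^\eps}$ equals the mollification of $\chi_{(0,T)}f_\varphi$, which converges to $\chi_{(0,T)}f_\varphi$ in $L^1(\R;U)$. The integral of $\|f_{\varphi^\eps}\|_U$ over the two remaining intervals is at most $C\eps\|\varphi^\eps\|_2\le C\eps^{1/4}\|\varphi\|_{1/2}$.

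$(iii)$ Suppose that $f_\varphi$ vanishes on a subset of positive measure of a compact interval $I\subset(0,T)$. Take $\eta\in C_c^\infty(0,T)$ equal to $1$ near $I$. For $\xi\in U$, the function $F(z)=\langle Be^{izA}\varphi,\xi\rangle_U$ is holomorphic in the upper half-plane. With $P_\sigma$ the Poisson kernel, Lemma \ref{cut} $(ii)$ gives
$$F(t+i\sigma)=\langle P_\sigma*f_\varphi(t),\xi\rangle_U=\langle P_\sigma*(\eta f_\varphi)(t),\xi\rangle_U+O(\sigma)$$
uniformly for $t\in I$. By Fatou's theorem, $F$ has the non-tangential limit zero on a set of positive measure. The Lusin--Privalov theorem (see \cite{Ko}) yields $F\equiv0$. As $\xi$ is arbitrary, $f_{e^{-A}\varphi}\equiv0$. Then (O) gives $\varphi=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
The bound on $M_T$ follows from (\ref{dual}) and Proposition \ref{L1obs}. In particular, each $(NOCP)_T$ has an optimal control. The rest is done in three steps.

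{\it Step 1. The maximum principle for $(NOCP)_T$.}

Let $u$ be any optimal control. Since $y_0\in\cH^{-1/2}$, Lemma \ref{YT} $(ii)$ extends the relations
\begin{equation}\label{ext}
\begin{gathered}
\|\varphi\|_{1/2}\le C_T[\varphi]_T,\qquad |\langle y_0,\varphi\rangle|\le M_T[\varphi]_T,\\
\langle y_0,\varphi\rangle=\int_0^T\langle u,f_\varphi\rangle_U\,dt
\end{gathered}
\end{equation}
from $\cH^1$ to $Y_T$. By (\ref{dual}), there are $\phi_k\in\cH^1$ with $[\phi_k]_T=1$ and $\langle y_0,\phi_k\rangle\to M_T$. They are bounded in $\cH^{1/2}$. By Lemma \ref{YT} $(i)$, a weak limit point $\varphi_T$ belongs to $Y_T$ and satisfies $[\varphi_T]_T\le1$ and $\langle y_0,\varphi_T\rangle=M_T>0$. Thus
$$M_T=\re\int_0^T\langle u,f_{\varphi_T}\rangle_U\,dt\le M_T\int_0^T\|f_{\varphi_T}\|_U\,dt\le M_T .$$
Equality holds throughout. With Lemma \ref{YT} $(iii)$, this forces
\begin{equation}\label{PMP}
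u(t)=M_T\,\frac{f_{\varphi_T}(t)}{\|f_{\varphi_T}(t)\|_U}\quad\mbox{for a.e. }t\in(0,T).
\end{equation}
Since $\varphi_T$ does not depend on $u$, the optimal control is unique and bang-bang.

{\it Step 2. The map $T\mapsto M_T$ is a strictly decreasing homeomorphism of $\R^+$.}

If $T<T'$ and $M_T=M_{T'}$, then the optimal control to $(NOCP)_T$ is optimal for $(NOCP)_{T'}$ and vanishes on $(T,T')$. This contradicts Step 1.

Right-continuity and the limit at $0$ are in Lemma \ref{basic}. Let $T_k\uparrow T$. By (\ref{ext}) on $(0,T_1)$, the sequence $\varphi_{T_k}$ is bounded in $\cH^{1/2}$. A weak limit point $\varphi$ lies in $Y_T$ and satisfies $[\varphi]_T\le1$. Hence $\lim M_{T_k}=\langle y_0,\varphi\rangle\le M_T$, which proves left-continuity.

Finally, apply Proposition \ref{L1obs} with $T=1$ to $e^{iqA}\varphi$ for $q=0,\dots,N-1$, and add. This gives $N\|\varphi\|_{1/2}\le C_1[\varphi]_N$. So $M_N\le C_1\|y_0\|_{-1/2}/N\to0$.

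{\it Step 3. Conclusion.}

By Step 2 and Lemma \ref{basic}, $T_M$ is the unique $T$ with $M_T=M$. Therefore, on $(0,T_M)$, the optimal controls to $(TOCP)_M$ and to $(NOCP)_{T_M}$ are defined by the same two conditions: $\|u\|_\infty\le M$ and $y(T_M;u)=0$. Together with Step 1, this proves $(i)$--$(iii)$.
\end{proof}

\section{A Besicovitch construction on the line}

In this section $\cS=\cS(\R)$ is the Schwartz space, $\langle\cdot,\cdot\rangle$ is the inner product of $L^2(\R)$, and $S(t)=e^{it\partial_x^2}$ is the Fourier multiplier $e^{-it\xi^2}$. From now on, compact intervals have positive length. For a compact interval $J$ and $z\in\cS$, let
$$N_J(z)\triangleq\inf\Big\{\sup|G|;~G\in\cS(\R^2),~\operatorname{supp}G\subset J\times\R,~\int S(-t)G(t,\cdot)\,dt=z\Big\}.$$
This is the cost of producing $z$ during $J$ under a pointwise constraint. Taking $G=\theta(t)S(t)z$, with $\theta$ a smooth function of integral one supported in $J$, shows that $N_J$ is a continuous seminorm on $\cS$. For a bounded measurable set $K\subset\R$ and $\phi\in\cS$, let
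$$|\phi|_K\triangleq\int_K\|S(t)\phi\|_{L^1(\R)}\,dt .$$
Clearly,
\begin{equation}\label{easy}
|\langle z,\phi\rangle|\le N_J(z)\,|\phi|_J .
\end{equation}

An affine function $\ell(t)=a+bt$ acts on states and on sources by the Galilean transformations
$$(\tau_\ell z)(x)=e^{ibx/2}z(x-a),\qquad(\tau_\ell G)(t,x)=e^{i(bx/2-b^2t/4)}G(t,x-\ell(t)).$$
They satisfy $(\tau_\ell G)(t,\cdot)=S(t)\tau_\ell S(-t)G(t,\cdot)$. Consequently, if $G$ produces $z$, then $\tau_\ell G$ produces $\tau_\ell z$. Moreover,
$$N_J(\tau_\ell z)=N_J(z),\qquad |(S(t)\tau_\ell\phi)(x)|=|(S(t)\phi)(x-\ell(t))| .$$

\begin{Lemma}\label{HB}
If $0<c<N_J(z)$, then there is $\phi\in\cS$ with $\re\langle z,\phi\rangle>c|\phi|_J$.
\end{Lemma}

\begin{proof}
By the Hahn--Banach theorem, there is a tempered distribution $\Phi$ with $\langle z,\Phi\rangle=N_J(z)$ and $|\langle w,\Phi\rangle|\le N_J(w)$ for all $w\in\cS$. Let $\gamma_\delta$ be the centered Gaussian density of variance $\delta$, and put
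$$R_\delta w\triangleq\iint\tau_{a+bt}w\;\gamma_\delta(a)\gamma_\delta(b)\,da\,db=\hat\gamma_\delta(x/2)\,(\gamma_\delta*w).$$
Then $N_J(R_\delta w)\le N_J(w)$, and $R_\delta z\to z$ in $\cS$ as $\delta\to0$. The function $\phi=R_\delta^*\Phi=\gamma_\delta*(\hat\gamma_\delta(x/2)\Phi)$ belongs to $\cS$ and satisfies $|\langle w,\phi\rangle|\le N_J(w)$. Hence $|\iint G\,\overline{S(t)\phi}\,dxdt|\le\sup|G|$ for all test functions $G$ supported in $J\times\R$, that is, $|\phi|_J\le1$. Since $\langle z,\phi\rangle\to N_J(z)$, it suffices to take $\delta$ small.
\end{proof}

The next lemma provides lines which are far apart at some times and crowded at others.

\begin{Lemma}\label{lines}
Let $I,J\subset\R$ be disjoint nonempty compact sets, and let $\rho,\eps>0$. There are affine functions $\ell_1,\dots,\ell_Q$ such that
\begin{description}
\item $(i)$ $|\ell_j(t)-\ell_{j'}(t)|\ge\rho$ for all $t\in J$ and $j\ne j'$;
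\item $(ii)$ for each $t\in I$, the points $\ell_1(t),\dots,\ell_Q(t)$ are covered by at most $\eps Q$ intervals of length one.
\end{description}
\end{Lemma}

\begin{proof}
Let $d=\operatorname{dist}(I,J)$ and $D=\operatorname{diam}(I\cup J)$. Given an integer $N\ge2$, choose $t_1<\dots<t_r$ in $I$ such that each point of $I$ is within $1/N$ of some $t_k$. Set
$$\beta_k=1+(t_{k+1}-t_k)/d,\qquad s_r=\rho/d,\qquad s_k=N\beta_ks_{k+1}\quad(k<r).$$
Since $\prod\beta_k\le e^{D/d}$, we have $s_k\le C_0N^{r-k}$ with $C_0=e^{D/d}\rho/d$. Consider the $Q=N^r$ functions
$$\ell_a(t)=\sum_{k=1}^ra_ks_k(t-t_k),\qquad a\in\{0,\dots,N-1\}^r .$$

Let $t\in J$ and $w_k=s_k|t-t_k|$. From $|t-t_{k+1}|\le\beta_k|t-t_k|$ we get $Nw_{k+1}\le w_k$. If $k$ is the first index at which $a$ and $a'$ differ, then
$$|\ell_a(t)-\ell_{a'}(t)|\ge w_k-(N-1)\sum_{j>k}w_j\ge w_k-\sum_{j>k}(w_{j-1}-w_j)=w_r\ge\rho .$$

Let $t\in I$, and pick $k$ with $|t-t_k|\le1/N$. The sum of the first $k-1$ terms of $\ell_a(t)$ takes at most $N^{k-1}$ values. The sum of the others has modulus at most
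$$s_k+ND\sum_{j>k}s_j\le C_0(1+2D)N^{r-k}.$$
So $CN^{r-1}=CQ/N$ unit intervals suffice, with $C$ independent of $N$. Take $N$ large.
\end{proof}

Superposition along these lines allows us to add a set of times to the observation at no cost.

\begin{Lemma}\label{super}
Let $J_1,\dots,J_q$ be compact intervals, $I$ a nonempty compact set disjoint from them, and $K$ a bounded measurable set, possibly empty. Let $z,\phi\in\cS$ and $c,c_1,\dots,c_q>0$ satisfy
$$\re\langle z,\phi\rangle>c|\phi|_K\quad\mbox{and}\quad N_{J_k}(z)<c_k\quad(1\le k\le q).$$
Then there are $\tilde z,\tilde\phi\in\cS$ such that
$$\re\langle\tilde z,\tilde\phi\rangle>c|\tilde\phi|_{K\cup I}\quad\mbox{and}\quad N_{J_k}(\tilde z)<c_k\quad(1\le k\le q).$$
\end{Lemma}

\begin{proof}
Let $G_k$ produce $z$ during $J_k$, with $\sup|G_k|<c_k$. If points $x_j$ are at mutual distances at least $\rho\ge1$, then
$$\sum_j|G_k(t,x-x_j)|\le\sup|G_k|+C\rho^{-2}.$$
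Fix $\rho$ so large that the right side is less than $c_k$ for each $k$. Take the lines of Lemma \ref{lines} for $I$, $J=\bigcup J_k$, this $\rho$ and a small $\eps$. With independent random signs $\sigma_j$, set
$$\tilde z=\sum_{j=1}^Q\sigma_j\tau_{\ell_j}z,\qquad\tilde\phi=\sum_{j=1}^Q\sigma_j\tau_{\ell_j}\phi .$$
The source $\sum_j\sigma_j\tau_{\ell_j}G_k$ shows that $N_{J_k}(\tilde z)<c_k$ for every choice of signs. Also, $\mathbb E\langle\tilde z,\tilde\phi\rangle=Q\langle z,\phi\rangle$ and $|\tilde\phi|_K\le Q|\phi|_K$.

Let $t\in I$. Divide the points $\ell_j(t)$ into at most $\eps Q$ groups, each contained in a unit interval, and let $Q_\alpha$ be their cardinalities. Since $|(S(t)\phi)(x)|\le C(1+x^2)^{-1}$ uniformly on $I$,
$$\mathbb E\|S(t)\tilde\phi\|_{L^1}\le\int\Big(\sum_j|(S(t)\phi)(x-\ell_j(t))|^2\Big)^{1/2}dx\le C\sum_\alpha\sqrt{Q_\alpha}\le C\sqrt\eps\,Q .$$
Here $C$ does not depend on $\eps$. Therefore
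$$\mathbb E\big(\re\langle\tilde z,\tilde\phi\rangle-c|\tilde\phi|_{K\cup I}\big)\ge Q\big(\re\langle z,\phi\rangle-c|\phi|_K-C\sqrt\eps\big),$$
which is positive for small $\eps$. Some choice of signs gives the result.
\end{proof}

We now build a state which can be produced at cost one during $J_1$, at essentially no lower cost during the whole of $(0,T)$, and at a tiny cost during $J_2$.

\begin{Proposition}\label{model}
Let $T>0$ and $\eps\in(0,1)$, and let $J_1\subset(0,T)$ and $J_2\subset(T,\infty)$ be compact intervals. There are $z,\phi\in\cS$, $G_1,G_2\in\cS(\R^2)$ and $\Xi>0$ such that $G_k$ is supported in $J_k\times\R$,
\begin{equation}\label{mod1}
\int e^{it\xi^2}\hat G_k(t,\xi)\,dt=\hat z(\xi)\quad(k=1,2),
\end{equation}
\begin{equation}\label{mod2}
\sup|G_1|<1,\qquad\sup|G_2|<\eps,\qquad\re\langle z,\phi\rangle>(1-\eps)|\phi|_{(0,T)},
\end{equation}
and $\hat z$, $\hat\phi$, $\hat G_k(t,\cdot)$ are supported in $[-\Xi,\Xi]$. Here $\hat G_k$ is the Fourier transform in $x$.
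\end{Proposition}

\begin{proof}
We use Lemma \ref{super} twice.

{\it Step 1. A state which is much cheaper during $J_2$ than during $J_1$.}

Take $z_0\in\cS\setminus\{0\}$ and $c_2>N_{J_2}(z_0)$. Apply Lemma \ref{super} with $z=\phi=z_0$, $K=\emptyset$, $I=J_1$, the single interval $J_2$, and $c=c_2/\eps$. By (\ref{easy}), the resulting state $z_1$ satisfies $N_{J_2}(z_1)<c_2<\eps N_{J_1}(z_1)$. After multiplying $z_1$ by a constant, we have
$$1-\eps<N_{J_1}(z_1)<1,\qquad N_{J_2}(z_1)<\eps .$$

{\it Step 2. Making the rest of $(0,T)$ useless.}

Lemma \ref{HB} gives $\phi_1$ with $\re\langle z_1,\phi_1\rangle>(1-\eps)|\phi_1|_{J_1}$. This inequality persists when $J_1$ is replaced by a slightly larger open interval $K\subset(0,T)$. Apply Lemma \ref{super} with this $K$, $I=[0,T]\setminus K$ and both intervals $J_1,J_2$. We obtain $z$, $\phi$, $G_1$ and $G_2$ satisfying (\ref{mod1}) and (\ref{mod2}).

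{\it Step 3. Truncation of the frequencies.}

Let $\kappa\in\cS$ be non-negative, with integral one and with $\hat\kappa$ compactly supported. Convolve all four functions in $x$ with $\delta^{-1}\kappa(x/\delta)$. This preserves (\ref{mod1}) and, for small $\delta$, also (\ref{mod2}).
\end{proof}

\section{Non-equivalence of $(TOCP)_M$ and $(NOCP)_T$}

\subsection{From the line to the boundary control system}

We keep assumption (O), and isolate three spectral conditions. The first one expresses rotational symmetry.
\begin{description}
\item[(S1)] There are an orthonormal sequence $\{\Theta_m\}_{m\ge1}$ in $U$ and a choice of the basis $\{e_j\}$ such that, for all $m$ and $j$, the vector $Be_j$ is either a multiple of $\Theta_m$ or orthogonal to it.
\end{description}
Let $\Sigma_m$ be the set of those $j$ for which $Be_j=b_j\Theta_m$ with $b_j\in\mathbb C$. There are constants $c,C>0$, independent of $m$, such that
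\begin{equation}\label{gap}
c\lambda_j^{1/2}\le|b_j|\le C\lambda_j^{1/2},\qquad|\lambda_j-\lambda_{j'}|\ge c\qquad(j,j'\in\Sigma_m,~j\ne j').
\end{equation}
Indeed, the bounds on $b_j$ are (O) and (\ref{trace}) for $\varphi=e_j$. The gap follows from (O) for $\varphi=e_j/b_j-e_{j'}/b_{j'}$, because then $\|f_\varphi(t)\|_U\le t|\lambda_j-\lambda_{j'}|$. In particular, the sets $\Sigma_m$ are pairwise disjoint.
\begin{description}
\item[(S2)] There are numbers $\mu=\mu_m\to\infty$ and smooth real functions $\Lambda,\Lambda_2$ on an open interval $\mathcal I$, with $\Lambda>0$ and $\Lambda'>0$, having the following property. Put
$$\Lambda^\mu\triangleq\mu^2\Lambda+\Lambda_2,\qquad\sigma_k\triangleq\pi(k-1/4)/\mu\quad(k\in\mathbb Z).$$
For each compact interval $\mathcal K\subset\mathcal I$ and all large $m$, the numbers $\Lambda^\mu(\sigma_k)$ with $\sigma_k\in\mathcal K$ are, up to errors $O(\mu^{-1})$ uniform in $k$, consecutive terms of the increasing sequence $\{\lambda_j\}_{j\in\Sigma_m}$.
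\item[(S3)$_p$] The function $\Lambda''$ has a zero $\sigma_*\in\mathcal I$ of exact order $p\ge1$, and is negative immediately to the left of $\sigma_*$.
\end{description}

Small errors will be corrected with the help of the next lemma.

\begin{Lemma}\label{corr}
Let $J\subset\R^+$ be a compact interval. For each $j$, there is a control $u$ supported in $J$ with $Lu=e_j$ and $\|u\|_\infty\le C_J\lambda_j^{-1/2}$.
\end{Lemma}

\begin{proof}
By (O) and duality, there is $u_0$ supported in the middle third of $J$ with $Lu_0=e_j$ and $\|u_0\|_{L^2}\le C_J\lambda_j^{-1/2}$. Let $\kappa\in C_c^\infty(-|J|/3,|J|/3)$ have integral one, and set $u=\int\kappa(r)e^{i\lambda_jr}u_0(\cdot-r)\,dr$. Since $L(u_0(\cdot-r))=e^{-irA}Lu_0$, we have $Lu=e_j$. Moreover $\|u\|_\infty\le\|\kappa\|_{L^2}\|u_0\|_{L^2}$.
\end{proof}

\begin{Proposition}\label{block}
Assume (O), (S1), (S2) and (S3)$_p$, and let $-1\le s<-\frac12-\frac1{p+2}$. Let $T,\eps,J_1,J_2$ be as in Proposition \ref{model}. Then, for all large $m$, there are controls $u_1,u_2$, supported in $J_1,J_2$ respectively, a state $w$ in the closed span of $\{e_j\}_{j\in\Sigma_m}$, and a finite linear combination $\varphi$ of these eigenfunctions, such that
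$$Lu_1=Lu_2=w,\qquad\|u_1\|_\infty\le1,\qquad\|u_2\|_\infty\le\eps,\qquad\|w\|_s\le\eps,$$
$$|\langle w,\varphi\rangle|>(1-\eps)[\varphi]_T .$$
\end{Proposition}

\begin{proof}
Fix $z,\phi,G_1,G_2,\Xi$ from Proposition \ref{model}, and fix $\gamma$ with
$$2s+2<\gamma<p/(p+2).$$
All limits below are taken as $m\to\infty$. We proceed in four steps.

{\it Step 1. A window of the spectrum which is close to a parabola.}

Let $\bar\sigma$ be a point $\sigma_k$ nearest to $\sigma_*-\mu^{-2\gamma/p}$. As $2\gamma/p<1$, we have $\delta\triangleq\sigma_*-\bar\sigma\asymp\mu^{-2\gamma/p}$. Set
$$\bar\lambda=\Lambda^\mu(\bar\sigma),\qquad v=\pi\mu\Lambda'(\bar\sigma),\qquad h=\pi\sqrt{-\Lambda''(\bar\sigma)/2},\qquad P=2\pi/h .$$
Then $\bar\lambda\asymp\mu^2$, $v\asymp\mu$ and $h\asymp\delta^{p/2}\asymp\mu^{-\gamma}$. For $|\xi|\le2\Xi$, define $R(\xi)$ by
$$\Lambda^\mu\Big(\bar\sigma+\frac{\pi\xi}{\mu h}\Big)=\bar\lambda+\frac{v\xi}h-\xi^2+R(\xi).$$
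We claim that $R\to0$ in $C^2([-2\Xi,2\Xi])$. The contribution of $\Lambda_2$ tends to zero because $\mu h\to\infty$. The contribution of $\mu^2\Lambda$ vanishes at $\xi=0$ together with its first two derivatives. Since $\gamma(1+2/p)<1$, we have $(\mu h)^{-1}=o(\delta)$, so its third derivative is
$$O\big(\mu^2(\mu h)^{-3}\delta^{p-1}\big)=O\big(\mu^{\gamma(1+2/p)-1}\big)=o(1).$$
This proves the claim.

By (S2), for the integers $l$ with $|hl|\le2\Xi$ there are indices $j(l)\in\Sigma_m$, corresponding to consecutive eigenvalues of this family, such that
\begin{equation}\label{window}
\lambda_{j(l)}=\bar\lambda+vl-(hl)^2+R(hl)+O(\mu^{-1}).
\end{equation}
Let $|hl|\le\Xi$ and $j\in\Sigma_m\setminus\{j(l)\}$. Applying (\ref{window}) to $l\pm1$ gives $|\bar\lambda+vl-\lambda_j|\ge v/2$. As $\bar\lambda+vl=O(\mu^2)$, it follows that
\begin{equation}\label{nonres}
|\bar\lambda+vl-\lambda_j|\ge c(\mu+\lambda_j^{1/2}).
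\end{equation}

{\it Step 2. Two controls with almost the same effect.}

For $k=1,2$, put
$$\tilde u_k(t)\triangleq e^{i\bar\lambda t}\sum_{q\in\mathbb Z}G_k\Big(t,\frac{vt}h+qP\Big)\Theta_m=\frac1P\sum_{|hl|\le\Xi}\hat G_k(t,hl)\,e^{i(\bar\lambda+vl)t}\,\Theta_m ,$$
where the equality is Poisson's summation formula. The control $\tilde u_k$ is supported in $J_k$. Since $P\to\infty$,
\begin{equation}\label{sup}
\|\tilde u_k\|_\infty\le\sup|G_k|+o(1).
\end{equation}
By (\ref{defL}) and (S1), $L\tilde u_k=\sum_{j\in\Sigma_m}\overline{b_j}\,a_j^ke_j$, where
$$a_j^k=\frac1P\sum_{|hl|\le\Xi}\int\hat G_k(t,hl)\,e^{i(\bar\lambda+vl-\lambda_j)t}dt .$$
The sum has $O(P)$ terms. By (\ref{nonres}) and integration by parts, those with $j(l)\ne j$ contribute $O((\mu+\lambda_j^{1/2})^{-N})$ for every $N$. By the gap in (\ref{gap}), the sum of these contributions over $j\in\Sigma_m$, weighted by any fixed power of $\lambda_j$, is $O(\mu^{-N})$ for every $N$. The term with $j(l)=j$ is evaluated by (\ref{window}) and (\ref{mod1}). We get
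\begin{equation}\label{coef}
Pa^k_{j(l)}=\hat z(hl)+o(1)\quad\mbox{uniformly for }|hl|\le\Xi .
\end{equation}
Consequently,
\begin{equation}\label{diff}
\sum_{j\in\Sigma_m}|a_j^1-a_j^2|=o(1),\qquad\|L\tilde u_1\|_s^2\le C\mu^{2s+2}P^{-1}+o(1)=o(1).
\end{equation}

{\it Step 3. Exact equality of the effects.}

Set $u_1=\tilde u_1$ and $w=Lu_1$. By Lemma \ref{corr}, (\ref{gap}) and (\ref{diff}), there is a control $u'$ supported in $J_2$ with
$$Lu'=w-L\tilde u_2,\qquad\|u'\|_\infty\le C\sum_{j\in\Sigma_m}|a_j^1-a_j^2|=o(1).$$
Put $u_2=\tilde u_2+u'$. In view of (\ref{mod2}), (\ref{sup}) and (\ref{diff}), all the assertions on $u_1$, $u_2$ and $\|w\|_s$ hold for large $m$.

{\it Step 4. The lower bound.}

Let
$$\varphi\triangleq\frac1P\sum_{|hl|\le\Xi}\frac{\hat\phi(hl)}{b_{j(l)}}\,e_{j(l)} .$$
By (\ref{coef}), and since $1/P=h/2\pi$,
\begin{equation}\label{pair}
P\langle w,\varphi\rangle=\sum_{|hl|\le\Xi}a^1_{j(l)}\overline{\hat\phi(hl)}\longrightarrow\frac1{2\pi}\int\hat z\,\overline{\hat\phi}\,d\xi=\langle z,\phi\rangle .
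\end{equation}
Define $F$ by $\hat F(t,\xi)=\hat\phi(\xi)e^{-it\xi^2+itR(\xi)}$. By (\ref{window}) and Poisson's formula, uniformly for $t\in[0,T]$,
$$\|f_\varphi(t)\|_U\le\sum_{q\in\mathbb Z}\Big|F\Big(t,\frac{vt}h+qP\Big)\Big|+O(\mu^{-1}).$$
Let $H=\chi_{[0,T]}(t)|F|$. Substitute $x=vt/h+qP$ in the integral of the $q$-th term. This yields
$$P[\varphi]_T\le\int_\R\frac{2\pi}v\sum_{q\in\mathbb Z}H\Big(\frac{hx-2\pi q}v,x\Big)\,dx+O(P/\mu).$$
Since $R\to0$ in $C^2$, we have $|F(t,x)-(S(t)\phi)(x)|\le o(1)(1+x^2)^{-1}$ on $[0,T]\times\R$. For each $x$, the integrand above is a Riemann sum in $t$ with mesh $2\pi/v\to0$, and it is bounded by $C(1+x^2)^{-1}$. Also $P/\mu\to0$. By dominated convergence,
$$\limsup P[\varphi]_T\le|\phi|_{(0,T)} .$$
Combining this with (\ref{pair}) and (\ref{mod2}) finishes the proof.
\end{proof}

\subsection{The spectral conditions in two geometries}

\begin{Lemma}\label{ball}
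The unit ball of $\R^n$, $n\ge2$, with $\Gamma=\partial\Omega$, satisfies (O), (S1), (S2) and (S3)$_1$.
\end{Lemma}

\begin{proof}
For (O), see \cite{Le,Ma}. Fix an orthonormal basis of spherical harmonics, and let $\Theta_m$ be one of its elements of degree $m$. Separation of variables gives (S1). The eigenvalues indexed by $\Sigma_m$ are $j_{\mu,k}^2$, $k\ge1$, where $\mu=m+(n-2)/2$ and $j_{\mu,k}$ is the $k$-th positive zero of $J_\mu$.

Let $\Lambda:(0,\infty)\to(1,\infty)$ be the inverse of
$$\mathscr A(E)=\sqrt{E-1}-\arccos E^{-1/2}.$$
Let $\alpha_k<0$ be the $k$-th zero of the Airy function $\Ai$, and put $\sigma_k'=\frac2{3\mu}|\alpha_k|^{3/2}$. Olver's expansion (\cite[formula 10.21.41]{NIST}) states that, uniformly in $k$,
$$j_{\mu,k}=\mu\,\Lambda(\sigma_k')^{1/2}+\mu^{-1}Z(\sigma_k')+O(\mu^{-3}),$$
where $Z$ is smooth on $(0,\infty)$. The expansion of $\alpha_k$ (\cite[Section 9.9]{NIST}) gives $\sigma_k'=\sigma_k+5/(72\mu^2\sigma_k)+O(\mu^{-4})$ when $\sigma_k$ stays in a compact subset of $(0,\infty)$. Substituting and squaring, we obtain (S2) with $\mathcal I=(0,\infty)$. Finally,
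$$\mathscr A'(E)=\frac{\sqrt{E-1}}{2E},\qquad\mathscr A''(E)=\frac{2-E}{4E^2\sqrt{E-1}},\qquad\Lambda''=-\frac{\mathscr A''}{(\mathscr A')^3}\circ\Lambda .$$
So (S3)$_1$ holds at $\sigma_*=\mathscr A(2)$.
\end{proof}

\begin{Lemma}\label{surface}
There are a compact smooth surface of revolution and a boundary circle $\Gamma$ which satisfy the geometric control condition, (O), (S1), (S2), and (S3)$_p$ for every even $p\ge2$.
\end{Lemma}

\begin{proof}
We prescribe the second derivative of the action and recover the metric by Abel inversion.

{\it Step 1. The metric.}

Choose a smooth function $\varrho\ge0$ on $(1,3]$ which equals $(E-1)^{-1/2}$ near $E=1$ and, for each even $p\ge2$, is a positive multiple of $(E-E_p)^p$ near $E_p=2-1/p$. A sum of bump functions with disjoint supports and rapidly decreasing coefficients will do. The function
$$\omega(r)=\int_1^r\varrho(E)(r-E)^{-1/2}dE$$
equals $\pi$ near $r=1$, and is smooth and positive on $[1,3]$. Let $W:[0,X]\to[1,3]$ be the inverse of $r\mapsto\int_1^r\omega$. Then $W$ is smooth and $W'>0$. We take
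$$\overline\Omega=[0,X]\times(\R/2\pi\mathbb Z),\qquad\Gamma=\{x=0\},$$
with the metric $dx^2+W(x)^{-1}d\theta^2$. For $1<E<3$, let $\mathscr A(E)=\int_0^X(E-W)_+^{1/2}dx$. By Fubini's theorem,
$$\mathscr A'(E)=\frac12\int_1^E\omega(r)(E-r)^{-1/2}dr=\frac\pi2\int_1^E\varrho .$$
Thus $\mathscr A''=\pi\varrho/2$, and $\Lambda\triangleq\mathscr A^{-1}$ satisfies (S3)$_p$ at $\mathscr A(E_p)$ for every even $p\ge2$.

{\it Step 2. Geometric control and (S1).}

A unit speed geodesic satisfies $\dot x^2+a^2W=1$ and $\ddot x=-a^2W'/2$ for a constant $a$. Hence all tangencies with the boundary are of order exactly two, and those with $\Gamma$ are gliding. So $\Gamma$ has no diffractive points. Until a generalized geodesic meets $\Gamma$, its velocity $\dot x$ is non-increasing, also at reflections on $x=X$, and $\ddot x\le-c<0$ whenever $|\dot x|\le1/2$. It therefore meets $\Gamma$ within the time $4X+1/c$. This is the geometric control condition, and (O) follows.

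A basis of eigenfunctions is given by $(2\pi)^{-1/2}W^{1/4}g(x)e^{im\theta}$, $m\in\mathbb Z$. Here $g$ runs over the normalized real Dirichlet eigenfunctions in $L^2(0,X)$ of
$$A_m=-\partial_x^2+m^2W+V,\qquad V=W^{1/4}(W^{-1/4})'' .$$
So (S1) holds with $\Theta_m=(2\pi)^{-1/2}e^{im\theta}$, and $|b_j|=|g'(0)|$.

{\it Step 3. Condition (S2), with $\mu=m$.}

We use the classical Langer--Olver approximation (see \cite[Chapter 11]{Ol}). All estimates are uniform for $E$ in a given compact subinterval of $(1,3)$. Let $\zeta(x,E)$ be the smooth solution of $\zeta\zeta_x^2=W-E$ with $\zeta_x>0$; then $\frac23|\zeta(0,E)|^{3/2}=\mathscr A(E)$. For some smooth function $\psi(\zeta,E)$, and all $\tilde g$,
$$(m^2E-A_m)\big(\zeta_x^{-1/2}\tilde g(\zeta)\big)=\zeta_x^{3/2}\big(\tilde g''-(m^2\zeta+\psi)\tilde g\big).$$
The function $\beta(\zeta)=\int_0^1\psi(\zeta r^2,E)\,dr$ solves $2\zeta\beta'+\beta=\psi$. For $\tilde g=\Ai(m^{2/3}\zeta)+m^{-4/3}\beta\Ai'(m^{2/3}\zeta)$, a direct computation gives
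$$\tilde g''-(m^2\zeta+\psi)\tilde g=m^{-4/3}(\beta''-\psi\beta)\Ai'(m^{2/3}\zeta)=O(m^{-7/6}).$$
Let $\chi(x)$ be a cut-off which vanishes near $X$ and equals $1$ on a neighbourhood of all the sets $\{W\le E\}$. Put $g_E=m^{1/6}\chi\zeta_x^{-1/2}\tilde g(\zeta)$. The asymptotic expansions of $\Ai$ and $\Ai'$ give
\begin{equation}\label{qm}
\|g_E\|_{L^2}\asymp1,\qquad\|(A_m-m^2E)g_E\|_{L^2}=O(m^{-1}),
\end{equation}
\begin{equation}\label{qm0}
g_E(0)=a_0(E)\Big[\sin\Big(m\mathscr A(E)+\frac\pi4+\frac{\mathscr A_2(E)}m\Big)+O(m^{-2})\Big],
\end{equation}
where $a_0>0$ and $\mathscr A_2$ are smooth and independent of $m$. Set $\Lambda_2=-\Lambda'\cdot(\mathscr A_2\circ\Lambda)$. If the phase in (\ref{qm0}) equals $\pi k+O(m^{-2})$, then
\begin{equation}\label{BS}
m^2E=\Lambda^m(\sigma_k)+O(m^{-1}).
\end{equation}

Let $m^2E$ be an eigenvalue of $A_m$, with normalized eigenfunction $g$. Green's formula and (\ref{qm}) give $g_E(0)g'(0)=O(m^{-1})$, while $|g'(0)|\ge cm$ by (\ref{gap}). So $g_E(0)=O(m^{-2})$, and (\ref{BS}) holds for some $k$.

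Conversely, let $\sigma_k$ lie in a given compact subset of $\mathcal I=\mathscr A((1,3))$. By (\ref{qm0}) and the intermediate value theorem, $g_E(0)=0$ for some $E$ satisfying (\ref{BS}). Then $g_E$ is in the domain of $A_m$, and (\ref{qm}) gives an eigenvalue within $O(m^{-1})$ of $\Lambda^m(\sigma_k)$. By the gap in (\ref{gap}), there is only one such eigenvalue for large $m$. These two facts prove (S2).
\end{proof}

\subsection{States with a prescribed minimal norm function}

\begin{proof}[Proof of Theorems \ref{T2} and \ref{T3}]
Let $s_*=-5/6$ for the ball, and $s_*=-1/2$ for the surface of Lemma \ref{surface}. By Lemmas \ref{ball} and \ref{surface}, Proposition \ref{block} applies for every $s\in[-1,s_*)$. Let $\fm\in\mathcal F$ be infinite on $(0,\tau)$. There are four steps.

{\it Step 1. Definition of $y_0$.}

Let $(T_k,T_k',c_k)$, $k\ge1$, be a list of all triples of rational numbers with
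$$\tau/2<T_k<T_k',\qquad0<c_k<\fm(T_k'),$$
in which each triple occurs infinitely often. Choose pairwise disjoint compact intervals $J_1^k\subset(0,\tau/4)$, and compact intervals $J_2^k\subset(T_k,T_k')$, so short that the union $\mathcal E$ of all these intervals has measure less than $\eps_0$. Take $s_k\in[-1,s_*)$ increasing to $s_*$, and $\eps_k\in(0,2^{-k})$ with
$$c_k\eps_k\le2^{-k}\min\{1,\inf\fm\}.$$
Apply Proposition \ref{block} to $(s_k,T_k,\eps_k,J_1^k,J_2^k)$, with indices $m_1<m_2<\cdots$. Denote the resulting objects by $u_1^k,u_2^k,w_k,\varphi_k$, and set
$$y_0\triangleq\sum_{k\ge1}c_kw_k .$$
Since $\|c_kw_k\|_{s_k}\le2^{-k}$, and each $w_k$ lies in every $\cH^s$ by Step 2 of the proof of Proposition \ref{block}, the series converges in $\cH^s$ for all $s<s_*$.

{\it Step 2. $M_T\le\fm(T)$ for all $T>0$.}

We may assume that $\fm(T)<\infty$, so that $T\ge\tau$. Define
$$u^T\triangleq\sum_{k:\,T_k'>T}c_ku_1^k+\sum_{k:\,T_k'\le T}c_ku_2^k .$$
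The terms of the first sum have disjoint supports in $(0,\tau/4)$, and are bounded by $c_k<\fm(T_k')\le\fm(T)$. The second sum vanishes outside $(\tau/2,T)$, and is bounded by $\sum c_k\eps_k\le\inf\fm$. Hence $\|u^T\|_\infty\le\fm(T)$. Both sums converge in $L^2((0,T);U)$, so $Lu^T=\sum c_kw_k=y_0$.

{\it Step 3. $M_T\ge\fm(T)$ for all $T>0$.}

The sets $\Sigma_{m_k}$ are disjoint, so $\langle y_0,\varphi_k\rangle=c_k\langle w_k,\varphi_k\rangle$. In particular $y_0\neq0$, and (\ref{dual}) gives $M_{T_k}\ge(1-\eps_k)c_k$. As each triple occurs infinitely often, $M_{T_k}\ge c_k$.

Let $T\ge\tau/2$ and $0<c<\fm(T)$. By the right-continuity of $\fm$, there is a triple with $T<T_k$ and $c<c_k$. Then $M_T\ge M_{T_k}>c$. So $M_T\ge\fm(T)$ for $T\ge\tau/2$. In particular $M_{\tau/2}=\infty$, and thus $M_T=\infty$ for $T<\tau/2$ as well. This proves $(i)$.

{\it Step 4. The optimal controls.}

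If $M_T<\infty$, then $u^T$ is an optimal control to $(NOCP)_T$. If $T_M<\infty$, then $M_{T_M}\le M$ by Lemma \ref{basic}, so $u^{T_M}$ is an optimal control to $(TOCP)_M$. These controls vanish outside $\mathcal E$. They vanish on $(\tau/4,\tau/2)$, so they are not bang-bang.

By Lemma \ref{corr}, there are bounded controls $u',u''$, supported in disjoint subintervals of $(\tau/4,\tau/2)$, with $Lu'=Lu''=e_1$. Adding $\theta(u'-u'')$, with $\theta>0$ small, gives infinitely many optimal controls. This proves $(ii)$.
\end{proof}

\begin{Remark}\label{last}
$(i)$ Let $\fm=\infty$ on $(0,\tau)$ and $\fm=1$ on $[\tau,\infty)$. For $M>1$, choose $\theta$ so that $\theta\|u'-u''\|_\infty=M$. Then $u^\tau+\theta(u'-u'')$ is optimal for $(TOCP)_M$, but not for $(NOCP)_{T_M}$. For $T>\tau$, take instead $u''$ supported in $(\tau,T)$ and $\theta$ small. The same formula then gives an optimal control to $(NOCP)_T$ whose state is nonzero at the time $\tau=T_{M_T}$. It is not optimal for $(TOCP)_{M_T}$.

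$(ii)$ The second equivalence theorem of \cite{Z} relies on the least norm $M^\tau$ of a control which acts on $(\tau,T)$ and reaches a target $z_d$ at time $T$. By time reversal, its analogue for (\ref{eq}) is the minimal norm $M_{T-\tau}$ of the state $\overline{z_d-e^{iTA}y_0}$. If this state is in $\cH^{-1/2}\setminus\{0\}$, Theorem \ref{T1} shows that $\tau\mapsto M^\tau$ is continuous and strictly increasing, as in the internal case. For suitable targets in $\cH^{-1}$, Theorem \ref{T2} shows that in the ball it has jumps and intervals of constancy, and becomes infinite before $\tau$ reaches $T$.
\end{Remark}

\end{document}
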